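# The Cost of Making a Combinatorial Market Hard to Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much money traders must risk before the logarithmic market scoring rule market maker (LMSR) becomes hard to operate. Suppose that the market opens at uniform prices, its liquidity parameter is $b$, and the traders can together lose at most $\beta b$. For Boolean bets on $k$ events we determine, for every fixed $k$ and $\beta$, the best additive price error achievable in randomized polynomial time, assuming $\mathsf{NP}\ne\mathsf{RP}$. Its infimum is $0$ for $k\le2$, $\max\{0,(1-\sqrt2e^{-\beta})/2\}$ for $k=3$, and $(1-e^{-\beta})/2$ for $k\ge4$. Three-event bets thus have a sharp computational threshold at a total budget of $(b/2)\ln2$. For four-event bets, no efficient algorithm improves in the worst case on ignoring the trades. For two-event bets, we show that Glauber dynamics on $N$ events has relaxation time $e^{O(1+\beta)}N$. This is a one-sided form of the Holley–Stroock perturbation principle for Ising models.

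## 1 Introduction

Traders in a prediction market must be able to cover their losses. A trader with \$100 may bet that a party carries Ohio and Florida but not Texas, and may add thousands of other bets, provided that no result of the election costs her more than \$100. Such limits confine the market to a small part of its state space.

Chen, Fortnow, Lambert, Pennock, and Wortman [5] proved that pricing in Hanson's LMSR [15] is $\#\mathsf P$-hard for three simple betting languages. Their reductions are sequences of purchases, so each has a cost to the traders who carry it out. The Boolean reduction, for instance, buys $b\ln 2^N$ shares for every clause of a formula on $N$ events. Can traders with a fixed amount of money make pricing hard? If so, how much do they need?

Exact prices remain hard at every positive budget, by a short interpolation argument. For approximate prices, the answer depends on how many events one bet may mention. Let $\beta$ be the total budget divided by $b$. The table gives the infimum of the constant additive errors attainable in randomized polynomial time, assuming $\mathsf{NP}\neq\mathsf{RP}$.

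| Events per bet | Error in prices | Error in the cost function, in units of $b$ |
|---|---|---|
| at most 2 | $0$ | $0$ |
| 3 | $\frac12\max\{0,\,1-\sqrt2e^{-\beta}\}$ | $\frac12\max\{0,\,\beta-\ln\sqrt2\}$ |
| 4 or more | $\frac12(1-e^{-\beta})$ | $\frac12\beta$ |

The critical budget for three-event bets is $(b/2)\ln 2$, half the subsidy of one binary market, however many events there are. Below it we give a fully polynomial approximation scheme. Above it, traders can hide a constant share of the market's probability on outcomes that encode the solution of a hard search problem.

Two-event bets cannot hide probability in this way. We prove that every Ising model whose density relative to the uniform distribution is at least $e^{-\beta}$ satisfies a Poincaré inequality with constant $e^{O(1+\beta)}$. No upper bound on the density is needed. The Boolean language of [5] can therefore be priced approximately in polynomial time for budgets up to $O(b\log N)$.

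## 2 Related work

Work after [5] found tractable LMSR markets by restricting the securities, using tournaments [6], Bayesian networks [21], or geometric set systems [17]. Abernethy, Chen, and Vaughan [1] instead change the cost function, and Papireddygari et al. [20] extend exact hardness to constant log utility market makers. We keep both the securities and the cost function, and bound the traders' money.

Our budget is the natural budget of Fortnow and Sami [10]. They and Devanur et al. [7] study where a budget-limited trader moves prices. They do not study how the budget affects the complexity of pricing.

Prices for two-event bets are marginals of an Ising model. Eldan, Koehler, and Zeitouni [9] prove rapid mixing when the spectrum of the interaction matrix has width less than one. Galanis, Kalavasis, and Kandiros [11] prove hardness at larger widths, and Galanis, Štefankovič, and Vigoda [12] locate the critical window. Our reduction shares their use of a nearly critical complete-graph gadget, but activates it only on an exponentially rare event.

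The closest algorithm is that of Koehler, Lee, and Risteski [19], which handles a few outlying eigenvalues. Combined with Lemma 5(a) below, it takes time $N^{O(1+\beta)}$ for two-event bets. Following them and Bauerschmidt and Bodineau [3], we introduce an auxiliary Gaussian field. We show that the budget forces the law of this field to be nearly star-shaped, which removes $\beta$ from the exponent of $N$. Isoperimetry for star-shaped bodies was studied in [4]. The classical Holley–Stroock principle [16] requires density bounds on both sides.

Lemma 5(a) is the weighted form of an inequality between MaxCut surplus and graph energy due to Balla, Hambardzumyan, and Tomon [2], who built on [22]. Like them we use Goemans–Williamson rounding [13]. We include a proof because part (b) of the lemma extends it.

To our knowledge, no computational threshold in the traders' budget was previously known.

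## 3 Background

### 3.1 LMSR with Budgets

Let $\Omega$ be the outcome space and $U$ the uniform distribution on it. Expectations over outcomes are under $U$ unless marked otherwise. A security $S\subseteq\Omega$ pays \$1 on $S$. If $q_S$ shares of each security are outstanding, we describe the state by
$$F=\frac1b\sum_S q_S\mathbf 1_S .$$
The price of $S$ is $P(S)$, where $P(\omega)\propto e^{F(\omega)}$. As in the reductions of [5], the market opens at $F=0$. The traders have then paid a total of $b\,c(F)$, where $c(F)=\ln\mathbb Ee^F$ is the normalized cost function. They receive $bF(\omega)$ in outcome $\omega$.

Call $F$ **$\beta$-affordable** if
$$c(F)-\min F\le\beta,\qquad\text{or equivalently}\qquad P\ge e^{-\beta}U\ \text{ pointwise}.$$
If each trader stays within a budget in every outcome, and the budgets sum to $\beta b$, then every state reached is $\beta$-affordable. For such a state, $f=F-\min F$ satisfies
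$$f\ge0,\qquad \mathbb Ef\le\ln\mathbb Ee^f\le\beta. \tag{1}$$
In particular, $tF$ is $\beta$-affordable for all $t\in[0,1]$.

In **$k$-event betting**, $\Omega=\{\pm1\}^N$ and each security depends on at most $k$ coordinates. The possible states are exactly the polynomials of degree at most $k$. Conjunctions of $k$ literals already generate all of them.

An approximation algorithm receives $\beta$ and the rational coefficients of a state promised to be $\beta$-affordable. It is not given $\min F$. It must succeed with probability $3/4$, which can be amplified by taking medians. Payments are differences of costs, so estimates of $c$ also give estimates of payments.

### 3.2 Tools

For a symmetric matrix, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ denote the operator, Frobenius, and trace norms. For a positive distribution $\nu$ on the cube, define
$$\mathcal E_\nu(\varphi)=\sum_{\text{edges }\{x,y\}}\frac{\nu(x)\nu(y)}{\nu(x)+\nu(y)}\bigl(\varphi(x)-\varphi(y)\bigr)^2 .$$
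This expression is concave in $\nu$. Glauber dynamics resamples one random coordinate from its conditional law. If $\operatorname{Var}_\nu\le K\mathcal E_\nu$, its spectral gap is at least $1/(NK)$.

We use the following known results.

* **Unique satisfiability** [23]. If a randomized polynomial-time algorithm distinguishes formulas with no satisfying assignment from formulas with exactly one, then $\mathsf{NP}=\mathsf{RP}$.
* **Gibbs variational principle.** We have $\ln\mathbb Ee^g=\max_\nu\{\mathbb E_\nu g-\mathrm{KL}(\nu\|U)\}$.
* **Entropy contraction** (the log-Sobolev inequality of [14]). Let $T_t$ independently keep each coordinate with probability $t$ and otherwise resample it uniformly. Then $\mathrm{KL}(T_t\nu\|U)\le t^2\,\mathrm{KL}(\nu\|U)$.
* **Weak interactions** [9, Theorem 1]. If $\nu(x)\propto\exp(\frac12x^\top Rx+\langle h,x\rangle)$ with $0\preceq R\prec I$, then $(1-\|R\|)\operatorname{Var}_\nu\le\mathcal E_\nu$.

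Adding $I/4$ to $R$ does not change $\nu$. The last result therefore gives, for every symmetric $R$ with $\|R\|\le1/4$ and every $h$,
$$\operatorname{Var}_\nu\le2\mathcal E_\nu,\qquad \operatorname{Cov}_\nu(x)\preceq2I. \tag{2}$$
The second bound is the first applied to linear functions.

## 4 Budgeted LMSR for Permutation Betting

We begin with the cases that need only short arguments. In permutation betting the outcome is a ranking of $n$ candidates. Subset betting includes the securities "$i$ finishes in position $j$," and pair betting offers the securities "$i$ beats $j$." In the next theorem only, the input lists the rational numbers $e^{q_S/b}$.

**Theorem 1.** *For every fixed $\beta>0$, computing exact prices at $\beta$-affordable states is $\#\mathsf P$-hard for subset betting and pair betting. The same holds for two-event Boolean betting.*

*Proof.* The three $\#\mathsf P$-hard problems used in [5] are the 0–1 permanent, counting linear extensions, and $\#2$-SAT. Each asks for the number of outcomes in which a specified number of given securities $S_1,\dots,S_m$ pay. These securities correspond to nonzero entries, covering pairs, and clauses, respectively.

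Put $Z_i(t)=\mathbb E\prod_{j\le i}(1+t\mathbf 1_{S_j})$. The desired count is $|\Omega|$ times a coefficient of $Z_m$. Buy $b\ln(1+t)$ shares of each security in turn. If $0<t\le\beta/m$, then $0\le F\le\beta$ throughout, so every state is affordable. The ratio $Z_i(t)/Z_{i-1}(t)$ is $1+tp_i$, where $p_i$ is the price of $S_i$ just before its purchase. Prices therefore give $Z_m(t)$, and $m+1$ rational values of $t$ determine the polynomial. ∎

Subset prices are ratios of permanents of nonnegative matrices, so they can be approximated at any budget by [18]. For pair betting, the budget supplies an algorithm.

**Theorem 2.** *At a $\beta$-affordable pair betting state, rejection sampling draws from $P$ in at most $e^\beta$ expected trials.*

*Proof.* The values of $F$ at a ranking and its reversal sum to $2\mathbb EF$. Hence $\max F-\mathbb EF=\mathbb EF-\min F\le\beta$. Accept a uniform ranking with probability $e^{F-\mathbb EF-\beta}$. By Jensen's inequality, a trial succeeds with probability at least $e^{-\beta}$. ∎

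## 5 Budgeted LMSR for Boolean Betting

Boolean betting has no such symmetry. An affordable portfolio can pay an enormous amount on rare outcomes, and we use this to prove the lower bounds in the table. Set $\kappa_3=\sqrt2$, and $\kappa_k=1$ for $k\ge4$.

**Theorem 3.** *Fix $k\ge3$ and $\beta>\ln\kappa_k$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm does either of the following at all $\beta$-affordable states of $k$-event betting:*

1. *estimate the prices of single events within a constant smaller than $\frac12(1-\kappa_ke^{-\beta})$;*
2. *estimate $c(F)$ within a constant smaller than $\frac12(\beta-\ln\kappa_k)$.*

The construction uses three groups of events. The group $y$ encodes a formula, $x$ amplifies a very weak bet on that formula, and $w$ switches the amplifier on.

*Proof.* Write $\kappa=\kappa_k$. Fix a rational $\zeta>0$ such that $\kappa+\zeta$ is less than $e^\beta$ and as close to it as desired.

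**The formula.** Take a formula with at most one satisfying assignment. Write it with AND and NOT gates, and introduce a 0–1 variable for each gate. Sum the penalties $uv-2uz-2vz+3z$ for each gate $z=u\wedge v$, $(u+z-1)^2$ for each gate $z=\neg u$, and $1-z$ for the output.

After a change to signs, this is a quadratic $E$ on $\{\pm1\}^\ell$ with nonnegative integer values. Its zeros correspond bijectively to satisfying assignments. Choose a sufficiently large $n$, polynomial in the formula size, with $\ell\le n$ and $E\le n$. Put $\psi=1-E/n$. Then $\psi=1$ at a zero of $E$, and $0\le\psi\le1-1/n$ elsewhere. All asymptotics below are as $n\to\infty$.

**The state.** Let $w$ consist of $n^3$ signs with average $\bar w$. Let $x$ consist of $M=n^{22}$ signs, and put $s=M^{-1/2}\sum_ix_i$. Define
$$g(t)=\begin{cases}(1+t)/2&\text{if }k=3,\\ t^2&\text{if }k\ge4.\end{cases}$$
In both cases $\kappa=(1-g(0))^{-1/2}$. Let $\sigma\in\{1,2\}$ be the number of $w$ with $g(\bar w)=1$. By bisection, find in polynomial time a rational $H$ such that
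$$\sigma\,2^{-n^3-\ell}\sqrt{2n^2H}\,e^H=\zeta+o(1). \tag{3}$$
Then $H\sim n^3\ln2$. Put $\gamma=1/(2n^2H)=\Theta(n^{-5})$ and
$$F=\frac{s^2+2\psi(y)s+1}{2n}+\frac12\Bigl(1-\gamma-\frac1n\Bigr)g(\bar w)\,s^2 .$$
This polynomial has degree at most $k$ and polynomial description size. It is nonnegative because $|\psi|\le1$ and $g(\bar w)\geq0$.

**Averaging over $x$.** Write
$$F=\frac1{2n}+hs+\frac{1-\Delta}2s^2,\qquad h=\frac{\psi(y)}n,\qquad \Delta=\gamma+\Bigl(1-\gamma-\frac1n\Bigr)\bigl(1-g(\bar w)\bigr).$$
Here $\gamma\le\Delta<1$. If $X$ is Gaussian with mean $h$ and variance $1-\Delta$, then
$$\mathbb E_xe^{hs+(1-\Delta)s^2/2}=\mathbb E_X\mathbb E_xe^{Xs}=\mathbb E_X\cosh(X/\sqrt M)^M .$$
The inequalities $t^2/2-t^4/12\le\ln\cosh t\le t^2/2$ give
$$e^{X^2/2}\Bigl(1-\frac{X^4}{12M}\Bigr)\le\cosh(X/\sqrt M)^M\le e^{X^2/2}.$$
We have $\mathbb E_Xe^{X^2/2}=\Delta^{-1/2}e^{h^2/(2\Delta)}$. Reweighting by $e^{X^2/2}$ makes $X$ Gaussian with mean $h/\Delta$ and variance $(1-\Delta)/\Delta$. Its fourth moment is then at most $10\gamma^{-4}=o(M)$. Hence, uniformly in $w$ and $y$,
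$$\mathbb E_xe^F=(1+o(1))\,\Delta^{-1/2}\exp\Bigl(\frac{\psi(y)^2}{2n^2\Delta}\Bigr). \tag{4}$$

**Averaging over $w$ and $y$.** By Hoeffding's inequality, $|\bar w|>n^{-1/2}$ has probability at most $2e^{-n^2/2}$. We split $\mathbb Ee^F$ into three parts.

* If $|\bar w|\le n^{-1/2}$, then $\Delta=1-g(0)+o(1)$, and (4) equals $\kappa+o(1)$ uniformly in $y$. This part contributes $\kappa+o(1)$.
* If $|\bar w|>n^{-1/2}$ and $g(\bar w)<1$, then $1-g(\bar w)\ge n^{-3}$, so $\Delta\ge1/(2n^3)$. Thus (4) is $O(n^{3/2}e^n)$, and this part contributes $o(1)$.
* If $g(\bar w)=1$, then $\Delta=\gamma$. By (3), each $y$ contributes $(\zeta+o(1))e^{-H(1-\psi(y)^2)}$. A zero of $E$ contributes $\zeta+o(1)$. All other $y$ together contribute $O(2^ne^{-H/n})=o(1)$.

Thus $\mathbb Ee^F$ is $\kappa+\zeta+o(1)$ if the formula is satisfiable and $\kappa+o(1)$ otherwise. Since $F\ge0$, the state is $\beta$-affordable in both cases. Estimating $c(F)$ within a constant smaller than $\frac12\ln((\kappa+\zeta)/\kappa)$ distinguishes them. This proves the second claim.

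If $E$ has the unique zero $y^*$, the same three estimates give
$$P(y_i=y_i^*)=\frac{\kappa/2+\zeta}{\kappa+\zeta}+o(1)=\frac12+\frac12\Bigl(1-\frac{\kappa}{\kappa+\zeta}\Bigr)+o(1).$$
With $\kappa+\zeta$ close enough to $e^\beta$, an estimate of $P(y_i=1)$ as in the first claim falls on the side of $1/2$ that reveals $y_i^*$. We amplify, recover all coordinates, and check whether the resulting vector is a zero of $E$. This again distinguishes the two cases. ∎

**Corollary 4.** *Theorem 3 holds for states reached by one trader who makes polynomially many purchases, each of a single conjunction, and never exceeds the budget $\beta b$.*

*Proof.* Expand $F$ in conjunctions of $k$ literals. Up to an additive constant, selling one is the same as buying all the others on the same events, so purchases suffice. The total quantity divided by $b$ is polynomial. Split the purchases into polynomially many equal rounds so that, up to a constant, every intermediate state is uniformly within $o(1)$ of some $tF$ with $t\in[0,1]$. Its worst-case loss is at most $b(\ln(\kappa+\zeta)+o(1))<\beta b$. ∎

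## 6 Approximation Algorithms for Boolean Betting

We now match Theorem 3 at every budget. One observation is used twice. If $P\ge\alpha\widehat P$ pointwise for a distribution $\widehat P$, then
$$\Bigl|P(S)-\alpha\widehat P(S)-\frac{1-\alpha}2\Bigr|\le\frac{1-\alpha}2. \tag{5}$$

Taking $\widehat P=U$ and $\alpha=e^{-\beta}$ gives price error $\frac12(1-e^{-\beta})$ without reading the state. Also $\mathbb EF\le c(F)\le\mathbb EF+\beta$, so $\mathbb EF+\beta/2$ estimates the cost within $\beta/2$. This settles $k\ge4$. The remaining cases rest on the structure of nonnegative quadratics.

### 6.1 Nonnegative Quadratics

**Lemma 5.** *Let $G(x)=\mu+\frac12x^\top Jx$ be nonnegative on the cube, where $J$ is symmetric with zero diagonal.*

*(a) We have $\|J\|_1\le8\pi\mu$.*

*(b) If $\mathbb Ee^G\le e^\beta$ with $\beta>0$, then $J$ agrees off the diagonal with $R+AA^\top$, where $R$ is symmetric, $\|R\|\le1/5$, $\|A\|_F^2\le32\beta$, and $A$ has at most $320\beta$ columns.*

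*Proof.* Let $\mathcal Y$ be the compact convex set of symmetric matrices $Y\succeq-I$ with zero diagonal. For $Y\in\mathcal Y$, entrywise multiplication by $I+Y$ preserves positive semidefiniteness, the trace, and the identity matrix. It therefore increases neither the operator norm nor the trace norm of a symmetric matrix. The entrywise powers $Y^{\circ j}$ consequently satisfy
$$Y^{\circ j}\in\mathcal Y,\qquad\|Y^{\circ j}\|\le\|Y\|,\qquad\|Y^{\circ j}\|_1\le\|Y\|_1. \tag{6}$$

For $0<t\le1/2$, let $\nu$ be the law of the signs of a centered Gaussian vector with covariance $I+tY$. Then $\mathbb E_\nu G=\mu+t\theta/\pi$, where
$$\theta=\frac1t\sum_{i,j}J_{ij}\arcsin(tY_{ij}).$$
The Taylor coefficients of $\arcsin$ in degrees at least three are nonnegative and sum to $\pi/2-1<1$. Together with $G\ge0$, this gives
$$\theta\ge-\frac{\pi\mu}t,\qquad|\theta-\langle J,Y\rangle|\le t^2\sup_j|\langle J,Y^{\circ j}\rangle|. \tag{7}$$

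For (a), let $\Sigma$ be the spectral sign of $J$, and take $Y=-\frac12(\Sigma-\operatorname{diag}\Sigma)$. Then $\|Y\|\le1$ and $\langle J,Y\rangle=-\frac12\|J\|_1$. With $t=1/2$, (6) and (7) give $-2\pi\mu\le-\frac12\|J\|_1+\frac14\|J\|_1$, as required.

For (b), note that $\mu\le\beta$. Taking signs cannot increase relative entropy, so
$$\mathrm{KL}(\nu\|U)\le-\tfrac12\ln\det(I+tY)\le\tfrac t2\|Y\|_1 .$$
Here we used $\operatorname{tr}Y=0$ and $z-\ln(1+z)\le|z|$ for $z\ge-1/2$. The variational principle now gives $\theta\le\pi\beta/t+\frac\pi2\|Y\|_1$. Define
$$K=\max_{Y\in\mathcal Y}\frac{|\langle J,Y\rangle|}{\beta+\|Y\|_1}.$$
At $t=1/2$, the two bounds on $\theta$ together with (6) and (7) yield $K\le2\pi+K/4$. Hence $K<9$. Applying (7) again with $t=1/10$ gives
$$\langle J,Y\rangle\ge-10\pi\beta-0.09(\beta+\|Y\|_1)\ge-32\beta-\tfrac1{10}\|Y\|_1 .$$

By norm duality and the minimax theorem, some symmetric $R_0$ with $\|R_0\|\le1/10$ satisfies $\langle J-R_0,Y\rangle\ge-32\beta$ for all $Y\in\mathcal Y$. Let $J_0$ be $J-R_0$ with its diagonal set to zero. Then $\langle J_0,X\rangle\ge-32\beta$ for every $X\succeq0$ with unit diagonal. Semidefinite programming duality gives a diagonal $D$ such that $L=J_0+D\succeq0$ and $\operatorname{tr}L\le32\beta$.

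Add to $R_0$ the spectral part of $L$ with eigenvalues at most $1/10$, and call the result $R$. The rest of $L$ has rank at most $320\beta$ and factors as $AA^\top$. ∎

### 6.2 Bets on Three Events

A nonnegative cubic is at most twice its even part. We show that if this even part is large enough to permit hidden probability, then outcomes with bounded payoff already contribute almost $\sqrt2$ to $\mathbb Ee^f$.

**Lemma 6.** *For every $\beta>0$ and $\rho<\sqrt2$ there are $\delta>0$ and $K<\infty$, independent of $N$, with the following property. Every nonnegative $f$ of degree at most three with $\mathbb Ef\le\beta$ satisfies*
$$\text{(i)}\ \ \mathbb Ee^{(1+\delta)f}\le K\qquad\text{or}\qquad\text{(ii)}\ \ \mathbb E\min\{e^f,K\}\ge\rho .$$

*Proof.* Choose $\lambda\in(0,1/2)$ with $(1-\lambda)^{-1/2}>\rho$. Choose $\delta>0$ so that $p=2(1+\delta)$ satisfies $p\lambda<1$. Write
$$G(x)=\frac{f(x)+f(-x)}2=\mu+\tfrac12x^\top Jx$$
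with $J$ symmetric and of zero diagonal. Then $0\le f\le2G$, and Lemma 5(a) gives $\|J\|_1\le L:=8\pi\beta$.

For $\tau>0$, call a coordinate *heavy* if its row of $J$ has Euclidean norm greater than $\tau$. There are at most $L^2/\tau^2$ heavy coordinates. Let $J_\tau$ be $J$ with their rows and columns set to zero.

**Case 1: $\lambda_{\max}(J_\tau)\le\lambda$.** Let $J_+$ be the positive part of $J_\tau$, so $\operatorname{tr}J_+\le L$. Fix the heavy coordinates. As a function of the others,
$$G\le c_1+\langle h,x\rangle+\tfrac12x^\top J_+x,$$
where $c_1$ and $|h|$ are bounded in terms of $\beta$ and $\tau$. Let $X$ be Gaussian with mean $ph$ and covariance $pJ_+$. Averaging over the free coordinates gives
$$\begin{aligned}
\mathbb E_xe^{p(G-c_1)}&\le\mathbb E_X\mathbb E_xe^{\langle X,x\rangle}\le\mathbb E_Xe^{|X|^2/2}\\
&=\det(I-pJ_+)^{-1/2}\exp\Bigl(\frac{p^2}2h^\top(I-pJ_+)^{-1}h\Bigr)
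\le\exp\Bigl(\frac{pL+p^2|h|^2}{2(1-p\lambda)}\Bigr).
\end{aligned}$$
Thus (i) holds with a constant depending only on $\beta$, $\rho$, and $\tau$.

**Case 2: $\lambda_{\max}(J_\tau)>\lambda$.** We claim that for some $\tau$ and $K$, every $f$ in this case satisfies (ii). The lemma follows by using that $\tau$ in both cases and taking the larger $K$.

Suppose not. For each $n$ there is then an $f_n$ in Case 2 for $\tau=1/n$ with $\mathbb E\min\{e^{f_n},n\}<\rho$. Write $G_n,\mu_n,J_n$ for its data. Let $v_n$ be a unit top eigenvector of the truncated matrix, with eigenvalue $\theta_n\in(\lambda,L]$. The eigenvector equation gives
$$\|v_n\|_\infty\le\frac1{n\lambda},\qquad v_n^\top J_nv_n=\theta_n.$$

Put $Z_n=\langle v_n,x\rangle$. Since $\mathbb Ef_n\le\beta$, the triples $(Z_n,f_n(x),f_n(-x))$ are tight. Pass to a subsequence along which they converge in law to $(Z,\Phi,\Phi')$, with $\theta_n\to\theta\ge\lambda$ and $\mu_n\to\mu$. By the central limit theorem, $Z$ is standard Gaussian. The variables $\Phi$ and $\Phi'$ are nonnegative and have the same law. Set $\Gamma=(\Phi+\Phi')/2$.

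Fix a real $t$, and let $u_n$ have entries $\tan(tv_{n,j})$. For large $n$, independence of the coordinates gives
$$\mathbb E[G_ne^{itZ_n}]=\Bigl(\mu_n-\tfrac12u_n^\top J_nu_n\Bigr)\prod_j\cos(tv_{n,j}).$$
We have $|u_n-tv_n|\to0$. The variables $G_n$ are uniformly integrable, because $\mathbb EG_n^2=\mu_n^2+\frac12\|J_n\|_F^2$ is bounded. Passing to the limit,
$$\mathbb E[\Gamma e^{itZ}]=\Bigl(\mu-\frac{\theta t^2}2\Bigr)e^{-t^2/2}.$$
Uniqueness of Fourier transforms now implies
$$\mathbb E[\Gamma\mid Z]=\mu+\frac\theta2(Z^2-1).$$

The left side is nonnegative and $Z$ takes values arbitrarily near zero, so $\mu\ge\theta/2$. Hence $\mathbb E[\Gamma\mid Z]\ge\lambda Z^2/2$. Two applications of Jensen's inequality give
$$\mathbb Ee^\Phi\ge\mathbb Ee^\Gamma\ge\mathbb Ee^{\lambda Z^2/2}=(1-\lambda)^{-1/2}>\rho .$$
But convergence in law gives $\mathbb E\min\{e^\Phi,K\}\le\rho$ for every $K$. Letting $K\to\infty$ yields a contradiction. ∎

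The algorithm is importance sampling with capped weights, followed by the correction (5).

**Theorem 7.** *Fix $\beta,\varepsilon>0$. At $\beta$-affordable states of three-event betting, prices can be estimated within $\frac12\max\{0,1-\sqrt2e^{-\beta}\}+\varepsilon$, and $c(F)$ within $\frac12\max\{0,\beta-\ln\sqrt2\}+\varepsilon$. The algorithm evaluates $F$ at a number of uniform outcomes that is independent of $N$. For fixed $\beta<\ln\sqrt2$, this number is polynomial in $1/\varepsilon$.*

*Proof.* Let $0<\alpha<\min\{1,\sqrt2e^{-\beta}\}$. Apply Lemma 6 to $f=F-\min F$ with $\rho=\alpha e^\beta$. For a cap $T\ge\max\{1,K\}$, put
$$W=\min\{e^{F-\mathbb EF},T\},\qquad\widehat P=\frac{W\,U}{\mathbb EW}.$$
The mean $\mathbb EF$ is the constant coefficient of the multilinear form of $F$, so $W$ is computable without knowing $\min F$. By (1), $e^{-\beta}\le W\le T$, and
$$\frac{\mathbb EW}{\mathbb Ee^{F-\mathbb EF}}\ge\frac{\mathbb E\min\{e^f,T\}}{\mathbb Ee^f}. \tag{8}$$
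Under (ii), the right side is at least $\rho e^{-\beta}=\alpha$. Under (i), it is at least $1-KT^{-\delta}$, which is at least $\alpha$ for a sufficiently large constant $T$.

It follows that $P\ge\alpha\widehat P$ and
$$0\le c(F)-\mathbb EF-\ln\mathbb EW\le\ln(1/\alpha).$$
Sample averages of $W$ and $W\mathbf 1_S$ estimate $\widehat P(S)$ and $\ln\mathbb EW$ within $\varepsilon/2$ from $O(e^{2\beta}T^2/\varepsilon^2)$ samples. Use (5) for the price and the midpoint of the displayed interval for the cost. Taking $\alpha$ close to its upper limit gives the stated errors.

If $e^\beta<\sqrt2$, instead fix $\rho\in(e^\beta,\sqrt2)$ independently of $\varepsilon$. Then (ii) is impossible, and $T=O(\varepsilon^{-1/\delta})$ makes (8) at least $1-\varepsilon/2$. ∎

### 6.3 Bets on Two Events

With two-event bets, an affordable market can still be far from uniform. For $F=\lambda(\sum_ix_i)^2/(2N)$ with $0<\lambda<1$, the required budget tends to $\beta=-\frac12\ln(1-\lambda)$, while $\mathrm{KL}(P\|U)$ tends to $\frac12(e^{2\beta}-1)-\beta$. We therefore replace uniform sampling by a Markov chain. Its analysis needs a continuous lemma.

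**Lemma 8.** *Let $d\ge1$ and $m\ge0$, and let $\varrho=(2\pi)^{-d/2}e^{-V}$ be a probability density on $\mathbb R^d$ with $V$ smooth. Suppose that*
$$|\nabla V|^2\le2V,\qquad V(tw)\le tV(w)+m\quad\text{for all }w\text{ and all }t\in[0,1].$$
*Then $\operatorname{Var}_\varrho g\le e^{O(d+m)}\,\mathbb E_\varrho|\nabla g|^2$ for all bounded $C^1$ functions $g$.*

*Proof.* Put $D=d+m$ and $Q=[0,1]^d$. The first hypothesis implies that $V\ge0$ and that $\sqrt V$ is $1/\sqrt2$-Lipschitz. We derive three estimates.

First, $V(w/8)\le V(w)/8+m$ gives
$$\int e^{-V/8}\le e^m8^d(2\pi)^{d/2}=e^{O(D)}. \tag{9}$$

Second, let $w'=w/(1+V(w))$. On the segment $[0,w']$ we have $V\le1+m$, so on $[0,w']+Q$ we have $V\le2+2m+d$. This set has volume $1+\sum_i|w_i'|$ and probability at most one. Hence $|w'|\le e^{O(D)}$, and
$$|w-\xi|\le e^{O(D)}(1+V(w))\qquad(\xi\in Q). \tag{10}$$

Third, let $y=tw+(1-t)\xi$ with $\xi\in Q$ and $0\le t<1$, and put $s=(1-t)/2$. The Lipschitz bound gives
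$$V(y)\le(1+s)V(tw)+\Bigl(1+\frac1s\Bigr)\frac{(1-t)^2d}2\le\frac{1+t}2V(w)+\frac32D. \tag{11}$$
The last step uses $t(3-t)\le1+t$.

Let $\chi(v)=(1+v)e^{-v}$ and $\bar g=\int_Qg$. Integrating along the segments from $\xi$ to $w$ and using (10),
$$\mathbb E_\varrho|g-\bar g|\le e^{O(D)}\int_0^1I_t\,dt,\qquad I_t=\int_{\mathbb R^d}\int_Q\chi(V(w))\,|\nabla g(y)|\,d\xi\,dw .$$

For $t\le1/2$, (11) gives
$$\chi(V(w))\le8e^{-7V(w)/8}\le8e^{3D/2}e^{-V(y)}e^{-V(w)/8}.$$
Change variables from $\xi$ to $y$, at a cost of at most $2^d$, and apply (9). We obtain $I_t\le e^{O(D)}\mathbb E_\varrho|\nabla g|$.

For $t\ge1/2$, (11) gives $V(w)+2D\ge2V(y)/(1+t)$. The function $\chi$ decreases on $[0,\infty)$ and satisfies $\chi(v)\le e^{2D}\chi(v+2D)$. Therefore
$$\chi(V(w))\le2e^{2D}(1+V(y))\,e^{-V(y)}e^{-(1-t)V(y)/2}.$$
Change variables from $w$ to $y$, again at a cost of at most $2^d$. Since $\int_{1/2}^1(1+v)e^{-(1-t)v/2}dt\le3$ for all $v\ge0$, we obtain $\int_{1/2}^1I_t\,dt\le e^{O(D)}\mathbb E_\varrho|\nabla g|$.

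We have shown that $\min_a\mathbb E_\varrho|g-a|\le K\,\mathbb E_\varrho|\nabla g|$ with $K=e^{O(D)}$. Apply this to $(g-a)|g-a|$, where $a$ is a median of $g$. By Cauchy–Schwarz, $\mathbb E_\varrho(g-a)^2\le4K^2\,\mathbb E_\varrho|\nabla g|^2$. ∎

**Theorem 9.** *There is an absolute constant $C$ such that every $\beta$-affordable state of two-event betting satisfies*
$$\operatorname{Var}_P\varphi\le e^{C(1+\beta)}\,\mathcal E_P(\varphi)\qquad\text{for all }\varphi.$$

*Proof.* We write $P$ as a mixture of weakly interacting models and show that the mixing law satisfies Lemma 8.

**Decomposition.** Let $f=F-\min F$, and introduce an extra sign $x_0$. The function $(x_0,x)\mapsto f(x_0x)$ is an even quadratic on the cube and has the same distribution as $f$. Apply Lemma 5(b) to it and set $x_0=1$. This gives
$$f(x)=\text{const}+\tfrac12x^\top R_1x+\langle h,x\rangle+\tfrac12|A_1^\top x+a_1|^2,$$
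with $\|R_1\|\le1/5$, $|h|\le1/5$, and $\|A_1\|_F^2+|a_1|^2\le32\beta$.

Put $R=R_1-hh^\top$, $A=[A_1\ \ h]$, and $a=(a_1,1)$. Then
$$f(x)=c_0+r(x)+\tfrac12|A^\top x+a|^2,\qquad r(x)=\sum_{i<j}R_{ij}x_ix_j .$$
Here $\|R\|\le1/4$, the matrix $A$ has $d\le320\beta+1$ columns, and $\|A\|_F^2+|a|^2\le32\beta+2$. Taking means shows that $c_0=\mathbb Ef-\frac12(\|A\|_F^2+|a|^2)$. By (1),
$$m:=\ln\mathbb Ee^f-c_0\in[0,\,17\beta+1].$$

Consider the joint density on $\{\pm1\}^N\times\mathbb R^d$ given by
$$U(x)\,(2\pi)^{-d/2}\exp\Bigl(r(x)+\langle A^\top x+a,w\rangle-\tfrac12|w|^2-m\Bigr).$$
Its $x$-marginal is $P$. Each conditional law $P_w$ has interaction matrix $R$, so it satisfies (2). The $w$-marginal is $\varrho=(2\pi)^{-d/2}e^{-V}$, where
$$V(w)=m-\langle a,w\rangle+\tfrac12|w|^2-\Lambda(w),\qquad\Lambda(w)=\ln\mathbb Ee^{r(x)+\langle Aw,x\rangle}.$$

**The first hypothesis of Lemma 8.** Since $\Lambda$ is convex, $V(w+z)\le V(w)+\langle\nabla V(w),z\rangle+|z|^2/2$. Integrating $\varrho(w+z)$ over $z$ gives
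$$1\ge\exp\bigl(-V(w)+\tfrac12|\nabla V(w)|^2\bigr).$$
Thus $|\nabla V|^2\le2V$, and in particular $V\ge0$.

**The second hypothesis.** The operator $T_t$ multiplies the means of linear monomials by $t$ and those of quadratic monomials by $t^2$. Use $T_tP_w$ in the variational principle for $\Lambda(tw)$. Entropy contraction gives
$$\Lambda(tw)\ge t^2\,\mathbb E_{P_w}\bigl[r(x)+\langle Aw,x\rangle\bigr]-t^2\,\mathrm{KL}(P_w\|U)=t^2\Lambda(w).$$
Put $V_0(w)=|w|^2/2-\Lambda(w)$. This function is even, so $m+V_0(w)=\frac12(V(w)+V(-w))\ge0$. Consequently
$$\begin{aligned}
V(tw)&\le m-t\langle a,w\rangle+t^2V_0(w)\\
&=tV(w)+(1-t)m-t(1-t)V_0(w)\le tV(w)+m .
\end{aligned}$$
Lemma 8 therefore gives $\varrho$ a Poincaré constant $K=e^{O(1+\beta)}$.

**Returning to the cube.** Let $g(w)=\mathbb E_{P_w}\varphi$. Then $\nabla g=\operatorname{Cov}_{P_w}(\varphi,A^\top x)$, so (2) gives $|\nabla g|^2\le2\|A\|^2\operatorname{Var}_{P_w}\varphi$. By the law of total variance, (2), and concavity of $\mathcal E_\nu$ in $\nu$,
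$$\begin{aligned}
\operatorname{Var}_P\varphi&=\mathbb E_\varrho\operatorname{Var}_{P_w}\varphi+\operatorname{Var}_\varrho g\\
&\le2(1+2K\|A\|^2)\,\mathbb E_\varrho\mathcal E_{P_w}(\varphi)\le2(1+2K\|A\|^2)\,\mathcal E_P(\varphi).
\end{aligned}$$
Since $\|A\|^2\le32\beta+2$, the theorem follows. ∎

**Corollary 10.** *At a $\beta$-affordable state of two-event betting, Glauber dynamics started from $U$ is within total variation distance $\varepsilon$ of $P$ after $e^{O(1+\beta)}N\ln(2/\varepsilon)$ steps. Prices and $c(F)$ can be estimated within $\varepsilon$ in time polynomial in $e^\beta$, $1/\varepsilon$, and the input size.*

*Proof.* The chain has nonnegative eigenvalues and spectral gap at least $e^{-C(1+\beta)}/N$. Affordability gives $\chi^2(U\|P)\le e^\beta$. The mixing bound follows, and sample averages give prices.

For the cost, $c(F)=\int_0^1\mathbb E_{P^{(t)}}F\,dt$, where $P^{(t)}$ is the price distribution of the affordable state $tF$. Lemma 5(a), applied to $f(x_0x)$, gives $|F-\mathbb EF|\le4\pi\beta(N+1)$. Drawing $t$ uniformly and then sampling from $P^{(t)}$ therefore estimates the integral with polynomially many samples. ∎

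The exponential dependence on $\beta$ is necessary under the randomized Gap Exponential Time Hypothesis [8]. That hypothesis implies that, for some $\eta>0$, estimating the optimum of MAX-2-SAT with $O(N)$ clauses within $\eta N$ takes time $2^{\Omega(N)}$. Buy $2b/\eta$ shares of each clause, so that $\beta=O(N)$ suffices. Since $\mathbb E_PF\ge\max F-N\ln2$, the clause prices sum to within $\eta N/2$ of the optimum. Hence no algorithm attains every constant price error in time $e^{o(\beta)}\operatorname{poly}(N)$.

## 7 Conclusions

We have determined how accurately an efficient market maker can follow Boolean LMSR against traders with a fixed total budget. Two-event bets can be priced to any accuracy. Three-event bets can be priced to any constant accuracy exactly when the budget is at most $(b/2)\ln2$, unless $\mathsf{NP}=\mathsf{RP}$. Four-event bets are hard at every positive budget. In the hard cases, the upper and lower bounds on the error agree for both prices and costs.

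Three questions remain. At the critical budget, Theorem 7 attains every fixed accuracy, but we do not know whether the dependence on $1/\varepsilon$ can be polynomial. Our proofs use uniform opening prices, and the threshold may move when the events open at unequal odds. Finally, the reversal argument for pair betting fails for bets on the relative order of three candidates, which may have a critical budget of their own.
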